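# SFFTRL: Nearly Minimax Online Kernel Classification with Sequentially Evaluated Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features make online kernel classification affordable. However, with $N$ feature evaluations in each of $T$ rounds, the known worst-case regret bounds for Lipschitz losses contain a term of order $T/\sqrt N$. This includes the bound of Su, Zhang and Zhao for Fourier follow-the-regularized-leader (FFTRL). We propose sequential FFTRL (SFFTRL), which updates rarely and predicts by a randomized sequential test. With $N\le T$ evaluations per round on average, training included, its hinge-loss regret against all functions of kernel norm at most $B$ is
$$O\big(B^2T/N+BT^{3/4}N^{-1/4}\big).$$
The bound holds for every normalized continuous shift-invariant kernel, every dimension and every data sequence. We prove that it is optimal, up to one logarithmic factor, among one-pass learners that read their inputs through random Fourier features. Up to logarithms, the upper bound extends to piecewise smooth convex Lipschitz losses. We also show that it does not extend to all convex Lipschitz losses.

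**Keywords:** Online learning · Kernel approximation · Sequential testing · Minimax regret

## 1 Introduction

An online kernel classifier that keeps all its support vectors becomes slower with every update. There are two standard remedies. Budget methods such as the Forgetron [6] limit the number of support vectors. Approximation methods such as Fourier online gradient descent (FOGD) [14] train a linear model on $D$ random Fourier features [17].

Su, Zhang and Zhao [24] combined the second remedy with an $L_1$ penalty and called the result FFTRL. Their Theorem 1 concerns a convex $L$-Lipschitz loss and a comparator $f^*=\sum_t\alpha_t^*k(\mathbf x_t,\cdot)$, with $\|f^*\|_1=\sum_t|\alpha_t^*|$. It bounds the regret by
$$\frac{(1+\epsilon)\|f^*\|_1^2+3R^2}{2\eta_T}+L^2\sum_{t=1}^T\eta_t+\sqrt{2D}\lambda R+\epsilon LT\|f^*\|_1. \tag{1}$$
Here the data lie in a bounded subset of $\mathbb R^n$, the iterates are assumed to have norm at most $R$, and the kernel approximation error $\epsilon$ is roughly $\sqrt{n/D}$. FFTRL evaluates $N=D$ features per round, so the last term decays only as $N^{-1/2}$.

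The same exponent appears in the best general results we know. Shen et al. [22] obtain it for multiple kernels. Dimension-free approximation bounds [1,18] remove $n$. Li and Liao [11] obtain an approximation term of order $T\sqrt{\ln T/N}$ under a time budget $N$. They also prove an $\Omega(T/\sqrt N)$ lower bound for budgeted algorithms whose time is limited in every round [12]. Better trade-offs are known under further assumptions, such as the square loss with fast spectral decay [9] or conditions on an i.i.d. source [13].

We show that the exponent improves, with no assumption on the data, once evaluations may be spread unevenly over the rounds. Table 1 gives the comparison. In addition, SFFTRL can attain hinge regret $O(\sqrt T)$ while reading only $O(\sqrt T)$ features per prediction on average.

**Table 1.** Worst-case hinge regret with $N$ evaluations per round on average. The norm $B$ is fixed and logarithms are omitted.

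| | General $N\le T$ | $N=T^{1/3}$ | $N=T^{1/2}$ | $N=T$ |
|---|---|---|---|---|
| Earlier bounds [11,14,22,24] | $T/\sqrt N$ | $T^{5/6}$ | $T^{3/4}$ | $T^{1/2}$ |
| This paper, upper and lower | $T/N+T^{3/4}N^{-1/4}$ | $T^{2/3}$ | $T^{5/8}$ | $T^{1/2}$ |

Several ingredients come from earlier work. Sampling features by weight at prediction time appears in Reyzin [19]. Pelossof and Ying [15] stop evaluating a margin early, under independence and positive-drift assumptions and without a regret bound. Comparing a uniform variable with a gradually refined estimate is a known simulation device [2,10]. Related square-root savings are known for nested simulation [3,7] and linear Bernoulli factories [8]. We also use randomized levels [20], dual averaging [25] and the subsampled updates of label-efficient prediction [4]. The closest lower bound is that of Cesa-Bianchi et al. [5], who obtain a fourth-root rate for the absolute loss when kernel matrix entries are queried. Our contributions are the regret trade-off, the prediction rule for general losses, and the matching hinge-loss lower bound for arbitrary randomized predictors.

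Section 2 presents the method and its regret bound. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Proposed Method

### 2.1 Algorithm Description

Let $k(\mathbf x,\mathbf x')=E_{\mathbf u\sim p}\cos(\mathbf u^{\mathsf T}(\mathbf x-\mathbf x'))$ for a probability measure $p$ on $\mathbb R^n$. By Bochner's theorem, this covers every real continuous shift-invariant kernel with $k(\mathbf x,\mathbf x)=1$. Let $\mathcal H_k$ be its reproducing kernel Hilbert space.

In round $t$ the learner predicts $r_t\in\mathbb R$ for $\mathbf x_t$, receives $y_t\in\{\pm1\}$, and suffers $l_t(r_t)=l(r_t,y_t)$. The loss is convex and $L$-Lipschitz in its first argument. Derivatives of convex functions are right derivatives. For $B\ge1$, define
$$\mathrm{Reg}_T=\sum_{t=1}^Tl_t(r_t)-\min_{\|f\|_{\mathcal H_k}\le B}\sum_{t=1}^Tl_t(f(\mathbf x_t)).$$
Since $\|f\|_{\mathcal H_k}\le\|f\|_1$, this ball contains every comparator in (1) with $\|f^*\|_1\le B$. We write $A=2B$, and $C,c$ denote positive absolute constants.

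Draw a pool $\mathbf u_1,\dots,\mathbf u_D$ independently from $p$, and put
$$\zeta_{\mathbf u}(\mathbf x)=(\sin\mathbf u^{\mathsf T}\mathbf x,\ \cos\mathbf u^{\mathsf T}\mathbf x),\qquad \mathbf z(\mathbf x)=(\zeta_{\mathbf u_1}(\mathbf x),\dots,\zeta_{\mathbf u_D}(\mathbf x)).$$
Thus $\|\mathbf z(\mathbf x)\|_2^2=D$. An *evaluation* is the computation of one pair $\zeta_{\mathbf u_j}(\mathbf x_t)$. Values are cached within a round.

**Updates.** The weights stay in $\mathcal W=\{\mathbf w\in\mathbb R^{2D}:\|\mathbf w\|_2\le A/\sqrt D\}$. Let $s_t=\mathbf w_t^{\mathsf T}\mathbf z(\mathbf x_t)$ and $\mathbf g_t=l_t'(s_t)\mathbf z(\mathbf x_t)$. For a parameter $1\le M\le T$, draw independent Bernoulli variables $b_t$ of mean $M/T$, and set $\hat{\mathbf g}_t=(T/M)b_t\mathbf g_t$. With $\lambda\ge0$ and $\eta=A\sqrt M/(LDT)$, let
$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\mathcal W}\Big\{\mathbf w^{\mathsf T}\sum_{i\le t}\hat{\mathbf g}_i+\frac{\|\mathbf w\|_2^2}{2\eta}+\lambda\|\mathbf w\|_1\Big\}. \tag{2}$$
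To solve (2), soft-threshold $-\sum_i\hat{\mathbf g}_i$ at $\lambda$, multiply by $\eta$, and rescale into $\mathcal W$ if necessary. No update is computed when $b_t=0$.

**Estimating the score.** Predictions are made without computing $s=s_t$. Split $\mathbf w_t$ into pairs $\mathbf w_{t,j}$, and let $S=\sum_j\|\mathbf w_{t,j}\|_2\le A$. A *draw* picks $j$ with probability $\|\mathbf w_{t,j}\|_2/S$ and returns
$$Z=S\,\mathbf w_{t,j}^{\mathsf T}\zeta_{\mathbf u_j}(\mathbf x_t)/\|\mathbf w_{t,j}\|_2,$$
with $Z=0$ if $S=0$. It costs at most one evaluation, and satisfies $|Z|\le A$ and $EZ=s$.

For $0<d\le A$ and an integer $i\ge1$, let $V=V(d,i)$ be the mean of $\lceil8iA^2/d^2\rceil\le9iA^2/d^2$ fresh draws. Hoeffding's inequality gives $\Pr(|V-s|>d)\le2e^{-4i}\le16^{-i}$. Together with Cauchy–Schwarz, this yields
$$E(V-s)^2\le\frac{d^2}{8i},\qquad E(|V-s|-d)_+\le d\,4^{-i}. \tag{3}$$

**Rule 1 (hinge loss).** Here $l(r,y)=(1-yr)_+$. Fix an integer $J\ge0$ and draw $U$ uniformly from $[-1,1]$. For $j=0,1,\dots,J$, compute $V_j=V(2^{-j},J-j+1)$. Stop at the first $j$ with $|V_j-U|>2^{-j}$, or at $j=J$. Predict $\operatorname{sgn}(V_j-U)$.

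The rule needs an accurate estimate only when $U$ falls near $s$. This is unlikely whatever the value of $s$.

For other losses we separate the large kinks from the rest. For $\gamma\ge0$ and $H\ge1$, call $l$ *$(\gamma,H)$-regular* if there is a finite nonempty set $K$, with points at least $1/H$ apart, such that for both labels
$$l(r,y)=\psi_y(r)+\sum_{\kappa\in K}c_{\kappa,y}|r-\kappa|,\qquad|\psi_y'(r)-\psi_y'(\tilde r)|\le L(\gamma+H|r-\tilde r|), \tag{4}$$
where $c_{\kappa,y}\ge0$ and $\psi_y$ is convex. Since $l'$ increases by at most $2L$ in total, $\sum_\kappa c_{\kappa,y}\le L$. We call $l$ *piecewise smooth* if it is $(0,H)$-regular for some $H$. The hinge, absolute and logistic losses and their sums are examples.

**Rule 2 (regular losses).** Fix an integer $J\ge0$ and $0<h\le A$. Put $d_j=h2^{-j}$, and let $V_j$ and $\tilde V_j$ be independent estimates $V(d_j,J+1)$, computed only when needed.

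1. Let $\kappa$ be a point of $K$ nearest to $V_0$. If $|V_0-\kappa|>2d_0$, set $Y=\tilde V_0$.
2. Otherwise draw $I$, equal to $j$ with probability $4^{-j}$ for $1\le j\le J$, and to $0$ with the remaining probability. Compute $V_1,\dots,V_I$. If $I$ is the first index $j$ with $|V_j-\kappa|>2d_j$, set $Y=\kappa+4^I(\tilde V_I-\kappa)$. If not, set $Y=\kappa$.
3. Predict $Y$ clipped to $[-2A,2A]$.

**Algorithm 1.** SFFTRL.

```
Input: kernel k, loss l, parameters B, T, D, M, λ, and a prediction rule.
Draw u_1, ..., u_D from p and set w_1 = 0.
for t = 1, ..., T do
    Predict r_t by the rule, using fresh draws from w_t and x_t.
    Receive y_t and draw b_t.
    if b_t = 1 then compute z(x_t) and update by (2)
    else set w_{t+1} = w_t.
end for
```

An alias table for the draws is rebuilt at each update. A draw then takes $O(n)$ time and an update takes $O(nD)$ time.

### 2.2 Theoretical Analysis

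**Theorem 1.** *Let $N\ge1$. There is a prediction rule using at most $N$ draws per round in expectation for which Algorithm 1 has the following guarantee. For every fixed data sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le CLBT\sqrt{\frac{\ln(e/\delta)}{\min\{D,M\}}}+3\lambda B+T\,\mathcal E(N), \tag{5}$$
*where $\mathcal E(N)$ depends only on $N$, $B$ and the loss, and satisfies:*

*(a) $\mathcal E(N)\le CB^2/N$ for the hinge loss;*

*(b) $\mathcal E(N)\le CLHB^2\ln^2(2N)/N$ for every $(0,H)$-regular loss;*

*(c) $\mathcal E(N)\le2LB/\sqrt N$ for every convex $L$-Lipschitz loss, and $\mathcal E(N)=o(N^{-1/2})$ when the loss and $B$ are fixed.*

We first analyze the two rules in a single round, with $s$ and $y$ fixed.

**Lemma 1.** *Rule 1 uses at most $72A^22^J$ draws in expectation. Its output $r$ satisfies $E\,l(r,y)\le l(s,y)+2^{1-J}$.*

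*Proof.* Imagine that all $V_j$ are generated in advance, independently of $U$. For all $x$ and $d\ge0$ we have $\Pr(|U-x|\le d)\le d$. Level $j$ is therefore reached with probability at most $2^{1-j}$. The expected number of draws is at most
$$\sum_{j=0}^J2^{1-j}\cdot9(J-j+1)A^24^j\le72A^22^J.$$

The ideal output $\operatorname{sgn}(s-U)$ has mean $\bar s$, the value of $s$ clipped to $[-1,1]$. Its expected hinge loss is $1-y\bar s\le(1-ys)_+$.

If $r$ differs from the ideal output, then $U$ lies between $s$ and the last estimate. Hence either $|s-U|\le|V_j-s|-2^{-j}$ for some $j<J$, or $|s-U|\le|V_J-s|$. By (3), this has probability at most
$$\sum_{j<J}2^{-j}4^{-(J-j+1)}+2^{-J}/\sqrt8\le2^{-J}.$$
A disagreement costs at most 2. ∎

**Lemma 2.** *For a $(\gamma,H)$-regular loss, Rule 2 uses at most $27(J+1)^2A^2/h^2$ draws in expectation. Its output $r$ satisfies*
$$E\,l(r,y)\le l(s,y)+CL\big((2^{-J}+\gamma)h+Hh^2\big).$$

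*Proof.* Let $n_0=9(J+1)A^2/h^2$. Step 1 uses at most $2n_0$ draws. When $I=j\ge1$, step 2 uses at most $3\cdot4^jn_0$. The expected total is at most $3(J+1)n_0$.

Generate $V_0,\dots,V_J$ in advance. Let $\tau$ be the first $j$ with $|V_j-\kappa|>2d_j$, and let $\tau=\infty$ if there is none. Condition on these estimates. If $\tau=j\le J$, then
$$Y=\kappa+4^j(\tilde V_j-\kappa)\ \text{ with probability }4^{-j},\qquad Y=\kappa\ \text{ otherwise}, \tag{6}$$
so $Y$ has conditional mean $s$. If $\tau=\infty$, then $Y=\kappa$.

Put $\Delta=\max_j|V_j-s|/d_j$. By (3), $E\Delta^2\le1$. For every level $j<\tau$ we have $|s-\kappa|\le(2+\Delta)d_j$. The conditional expectation of $(Y-s)^2$ is thus at most $h^2$ if $\tau=0$, and at most $(2+\Delta)^2d_J^2$ if $\tau=\infty$. If $1\le\tau=j\le J$, it is at most
$$4^j\big((s-\kappa)^2+d_j^2\big)\le\big(4(2+\Delta)^2+1\big)h^2.$$
Bias arises only when $\tau=\infty$. Consequently,
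$$|EY-s|\le3h2^{-J},\qquad E(Y-s)^2\le37h^2. \tag{7}$$

For $a\in K$, let $R_a(x)$ be $|x-a|$ minus its right tangent line at $s$. This function equals $2|x-a|$ on the side of $a$ away from $s$, and vanishes on the other side. It is therefore positively homogeneous in $x-a$, and
$$R_a(x)\le2(|x-s|-|s-a|)_+. \tag{8}$$

Consider first the selected kink $\kappa$. On $\{\tau=j\}$, homogeneity and (6) show that $R_\kappa(Y)$ and $R_\kappa(\tilde V_j)$ have the same conditional mean. On this event, also $|s-\kappa|>2d_j-|V_j-s|$. On $\{\tau=\infty\}$ we have $R_\kappa(Y)=0$. Hence (8) and (3) give
$$ER_\kappa(Y)\le2\sum_{j=0}^JE\big[(|\tilde V_j-s|-d_j)_++(|V_j-s|-d_j)_+\big]\le2h4^{-J}.$$

Every other $a\in K$ satisfies $|V_0-a|\ge1/(2H)$. With $\rho=|Y-s|+|V_0-s|$, inequality (8) gives
$$R_a(Y)\le2\big(\rho-1/(2H)\big)_+\le H\rho^2,\qquad E\rho^2\le Ch^2.$$

Expanding (4) at $s$ now yields
$$l(Y,y)-l(s,y)\le l'(s,y)(Y-s)+L\big(\gamma|Y-s|+H(Y-s)^2+R_\kappa(Y)+H\rho^2\big).$$
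Since $|s|\le A$, clipping moves $Y$ by at most $(|Y-s|-A)_+\le(Y-s)^2$. Taking expectations and using (7) completes the proof. ∎

*Proof of Theorem 1.* **Choice of rule.** We choose a rule with $|r|\le2A$ and $E\,l(r,y)\le l(s,y)+\mathcal E(N)$.

For (a), use Rule 1 with the largest $J$ such that $72A^22^J\le N$. If there is no such $J\ge0$, predict 0, which has loss $1\le72A^2/N$.

For (b), use Rule 2 with $J=\lceil\log_4N\rceil$ and $h=6(J+1)A/\sqrt N$. If $h>A$, predict 0 instead, at an excess loss of at most $LA\le Lh^2$.

For (c), take $N$ to be an integer, as we do throughout. The mean of $N$ draws has expected excess loss at most $LA/\sqrt N$. To improve on this, note that for every $\gamma>0$ the loss is $(\gamma,H)$-regular for some $H$. Indeed, each measure $l''(\cdot,y)$ has mass at most $2L$. Move its finitely many atoms of mass at least $\gamma L/2$ into the sum in (4). By tightness and compactness, there is $d>0$ such that the remaining measure gives mass at most $\gamma L$ to every interval of length $d$. Any sufficiently large $H\ge2/d$ then works.

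Now fix $J$, and apply Lemma 2 with $\gamma=2^{-J}$ and $h=6(J+1)A/\sqrt N$. Using for each $N$ the admissible rule with the smallest bound, we get
$$\limsup_{N\to\infty}\sqrt N\,\mathcal E(N)\le CLB(J+1)2^{-J}.$$
This holds for every $J$, so the limit is zero.

**Concentration tools.** Put $\Lambda=\ln(9/\delta)$. We may assume $\Lambda\le\min\{D,M\}$, because $\mathrm{Reg}_T\le5LBT$ always holds. We use two standard inequalities.

- (Chernoff.) A sum of independent $[0,1]$-valued variables with total mean at most $m$ exceeds $(e-1)m+\Lambda$ with probability at most $e^{-\Lambda}$.
- (Bernstein, in the form of Pinelis [16].) Suppose that martingale differences in a Hilbert space have norm at most $b$, and their conditional second moments sum to at most $v$. The norm of their sum exceeds $\sqrt{2v\Lambda}+b\Lambda$ with probability at most $2e^{-\Lambda}$.

**Approximation.** Let $f$ attain the minimum in $\mathrm{Reg}_T$. The feature-map description of $\mathcal H_k$ [23, Theorem 4.21] gives $f(\mathbf x)=E_{\mathbf u}[\mathbf a(\mathbf u)^{\mathsf T}\zeta_{\mathbf u}(\mathbf x)]$ with $E\|\mathbf a\|_2^2\le B^2$. Set
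$$\beta=B\sqrt{D/\Lambda},\qquad\bar{\mathbf a}=\mathbf a\,\mathbf 1\{\|\mathbf a\|_2\le\beta\},\qquad\mathbf w_j^*=\bar{\mathbf a}(\mathbf u_j)/D.$$
Chernoff's inequality for the variables $\|\bar{\mathbf a}(\mathbf u_j)\|_2^2/\beta^2$ gives $\|\mathbf w^*\|_2^2\le eB^2/D$, so $\mathbf w^*\in\mathcal W$.

Truncation changes $f$ by at most $B^2/\beta$ at each point. Apply Bernstein's inequality to the centered versions of the vectors $(\bar{\mathbf a}(\mathbf u_j)^{\mathsf T}\zeta_{\mathbf u_j}(\mathbf x_t))_{t\le T}$, in the root-mean-square norm, with $b=2\beta$ and $v=DB^2$. This gives
$$\sum_t\big|\mathbf w^{*\mathsf T}\mathbf z(\mathbf x_t)-f(\mathbf x_t)\big|\le5BT\sqrt{\Lambda/D}. \tag{9}$$

**Learning.** The regularizer in (2) is $1/\eta$-strongly convex and has minimum zero. The standard FTRL bound [21, Theorem 2.11] gives, for all $\mathbf w\in\mathcal W$,
$$\sum_t\hat{\mathbf g}_t^{\mathsf T}(\mathbf w_t-\mathbf w)\le\frac{\|\mathbf w\|_2^2}{2\eta}+\lambda\|\mathbf w\|_1+\eta\sum_t\|\hat{\mathbf g}_t\|_2^2.$$
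Chernoff's inequality gives $\sum_tb_t\le3M$. Also $\|\mathbf w\|_1\le\sqrt2A\le3B$. The right side is therefore at most $4LAT/\sqrt M+3\lambda B$.

Both $(\mathbf g_t-\hat{\mathbf g}_t)^{\mathsf T}\mathbf w_t$ and $(A/\sqrt D)(\mathbf g_t-\hat{\mathbf g}_t)$ are martingale differences, with $b=LAT/M$ and $v=L^2A^2T^2/M$. By Bernstein's inequality, each sum has norm at most $3LAT\sqrt{\Lambda/M}$. By convexity, simultaneously for all $\mathbf w\in\mathcal W$,
$$\sum_t\big(l_t(s_t)-l_t(\mathbf w^{\mathsf T}\mathbf z(\mathbf x_t))\big)\le10LAT\sqrt{\Lambda/M}+3\lambda B. \tag{10}$$

**Prediction.** Given the past and the current example, $l_t(r_t)-l_t(s_t)$ has mean at most $\mathcal E(N)$ and lies in an interval of length $4LA$. By the Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,
$$\sum_t\big(l_t(r_t)-l_t(s_t)\big)\le T\mathcal E(N)+3LA\sqrt{T\Lambda}. \tag{11}$$

The failure probabilities total at most $9e^{-\Lambda}=\delta$. Add (11), (10) at $\mathbf w^*$, and $L$ times (9). Since $M\le T$, this proves (5). ∎

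Training uses $DM$ evaluations in expectation. Balancing this against the cost of prediction gives the announced bound.

**Corollary 1.** *Let $1\le N\le T$, $D=M=\lfloor\sqrt{NT}\rfloor$ and $\lambda\le L\sqrt T$. SFFTRL makes at most $2N$ evaluations per round in expectation. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le T\mathcal E(N)+CLB\,T^{3/4}N^{-1/4}\sqrt{\ln(e/\delta)}.$$

Once the pool is drawn, the expected running time is $O(nNT)$, as for FFTRL with $N$ features. Another choice for the hinge loss is $D=M=T$ and $N=\lceil B\sqrt T\rceil$. It gives regret $O(B\sqrt T)$ with $O(B\sqrt T)$ expected evaluations per prediction.

*Remark.* Inequalities (10) and (11) remain valid when $(\mathbf x_t,y_t)$ depends on the pool and on earlier rounds. Suppose, as in [24], that $\mathbf z(\mathbf x)^{\mathsf T}\mathbf z(\mathbf x')/D$ approximates $k$ within $\epsilon$ on the data domain. If $\|f^*\|_1\le B$, the vector $D^{-1}\sum_t\alpha_t^*\mathbf z(\mathbf x_t)$ lies in $\mathcal W$ and approximates $f^*$ within $\epsilon B$. Against these comparators, (5) thus holds for adaptive data, with $M$ in place of $\min\{D,M\}$ and an added term $\epsilon LBT$. Here $\epsilon$ is determined by the pool size $D$, which can be much larger than $N$.

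## 3 Lower Bounds

### 3.1 Description of the Learners and Data

A *$(P,N,Q)$-learner* is given $P$ independent frequencies from $p$. In round $t$ it accesses the input only by requesting values $\zeta_{\mathbf u_j}(\mathbf x_t)$. It may choose its requests adaptively, before and after seeing $y_t$. On every data sequence:

- the expected total number of requests made before the prediction of their round is at most $NT$;
- the total number of all requests is at most $Q$.

Memory, computation and randomization are unrestricted. We assume $P,Q\ge2$ and that no request is repeated.

We use the kernel $k(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|_2^2/2}$, for which $p=\mathcal N(\mathbf 0,\mathbf I_n)$. Let the pairs $(\theta_t,y_t)$ be i.i.d., with $\theta_t$ taking two values in $[-1,1]$. Independently draw $\mathbf v,\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ from $\mathcal N(\mathbf 0,\mathbf I_n/n)$, and set
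$$\mathbf x_t=\theta_t\mathbf v+\boldsymbol\xi_t.$$
We let $n\to\infty$ with all other parameters fixed. By the law of large numbers and boundedness of $k$, the following limits hold in mean:
$$k(\mathbf 0,\mathbf x_t)\to e^{-(1+\theta_t^2)/2},\qquad k(\pm\mathbf v,\mathbf x_t)\to e^{-1-\theta_t^2/2\pm\theta_t}. \tag{12}$$

Let $\mathbf U$ be the matrix with rows $\mathbf u_j^{\mathsf T}$. Given $\mathbf U$, the vectors $\mathbf U\mathbf v,\mathbf U\boldsymbol\xi_1,\dots,\mathbf U\boldsymbol\xi_T$ are independent with law $\mathcal N(\mathbf 0,\mathbf U\mathbf U^{\mathsf T}/n)$. Moreover, $\mathbf U\mathbf U^{\mathsf T}/n\to\mathbf I_P$ in probability. Up to $o(1)$ in total variation, uniformly over learners, we may therefore replace the phases $\mathbf u_j^{\mathsf T}\mathbf x_t$ by
$$o_{t,j}=\theta_ta_j+e_{t,j}, \tag{13}$$
where all $a_j$ and $e_{t,j}$ are independent standard normal variables, independent of $\mathbf U$ and of the pairs $(\theta_t,y_t)$. We let a request reveal the phase itself, which can only help the learner.

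The bound $Q$ persists in model (13), because $\mathbf U$ is almost surely surjective for $n\ge P$. Let $S_t$ be the set of indices requested in round $t$ before predicting. Since $|S_t|\le P$, we have $\sum_tE|S_t|\le2NT$ in (13) for large $n$.

Let $\theta'$ and $\theta''$ be the two values of $\theta_t$, where $\theta'$ has probability at least $1/2$. Consider the joint law of $(a_j)$ and everything the learner has seen before predicting in round $t$. Let $\mathrm{KL}_t$ be the Kullback–Leibler divergence of this law given $\theta_t=\theta'$ from the law given $\theta_t=\theta''$. By the chain rule,
$$\mathrm{KL}_t=\tfrac12(\theta'-\theta'')^2\,E\Big[\sum_{j\in S_t}a_j^2\ \Big|\ \theta_t=\theta'\Big].$$
We have $\sum_{j\in S_t}a_j^2\le2|S_t|\ln P+\sum_{j\le P}(a_j^2-2\ln P)_+$. The last sum has mean at most 4, because $\Pr(a_j^2>x)\le2e^{-x/2}$. Hence
$$\sum_t\mathrm{KL}_t\le7(\theta'-\theta'')^2NT\ln P. \tag{14}$$

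### 3.2 Results and Analysis

**Theorem 2.** *Let $B\ge4$, and use the hinge loss and the Gaussian kernel above. For all sufficiently large $n$, every $(P,N,Q)$-learner satisfies*
$$E\,\mathrm{Reg}_T\ge cT\min\Big\{1,\ \frac{B^2}{N\ln P}+\frac{B}{(Q\ln Q)^{1/4}}+\frac{B}{\sqrt{P\ln P}}\Big\}$$
*on some fixed sequence in the ball of radius 2 in $\mathbb R^n$.*

*Proof.* It suffices to treat the three terms separately. Fix $0<\theta\le1/B$. Let $(\theta_t,y_t)$ equal $(0,+1)$ with probability $3/4$ and $(-\theta,-1)$ with probability $1/4$. The comparator
$$f=\sqrt e\,k(\mathbf 0,\cdot)+\tfrac B4\big(k(\mathbf v,\cdot)-k(-\mathbf v,\cdot)\big)$$
has norm at most $\sqrt e+B/2\le B$. By (12), its value tends to 1 on positive examples. On negative examples it tends to
$$e^{-\theta^2/2}\Big(1-\frac B{2e}\sinh\theta\Big)\in[0,\,1-B\theta/6].$$
Its expected loss per round is thus at most $1/2-B\theta/24+o(1)$.

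Clipping to $[-1,1]$ never increases the hinge loss, so assume $|r_t|\le1$. Let $\pi_t=(1-r_t)/2\in[0,1]$, and write $E_\pm$ for expectation given $y_t=\pm1$ in model (13). The learner's expected loss in that model is $(1-G_t)/2$, where
$$G_t=E_-\pi_t-3E_+\pi_t.$$
We will choose $\theta$ so that
$$\sum_tG_t\le TB\theta/24. \tag{15}$$
The expected regret on the random sequence is then at least $TB\theta/48-o(1)$. The regret is at most $2T$, and all inputs have norm at most 2 with probability $1-o(1)$. So some fixed sequence in that ball has expected regret at least $TB\theta/50$.

**The first term.** For all real $x$ we have $x^2-3\le\frac32(x-1)^2$. Let $p_\pm$ be densities of the two laws compared in $\mathrm{KL}_t$. Then
$$G_t\le\int(p_--3p_+)_+\le\tfrac32\int(\sqrt{p_-}-\sqrt{p_+})^2\le\tfrac32\mathrm{KL}_t.$$
By (14), the choice $\theta=\min\{1/B,\ B/(264N\ln P)\}$ satisfies (15).

**The other two terms.** We bound what the learner can know about $(a_j)$. Condition on its internal randomness, on $\mathbf U$, and on its observations before round $t$. Let $n_j$ count the earlier negative rounds in which index $j$ was requested. Each request is determined by earlier observations, so the likelihood factorizes over $j$. The $a_j$ are therefore conditionally independent, with laws $\mathcal N(m_j,\nu_j)$, where $\nu_j=(1+n_j\theta^2)^{-1}$. In particular,
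$$\sum_j(1-\nu_j)\le X:=\min\{P,\ Q\theta^2\}.$$

Compute $E\prod_je^{a_j^2/4}=2^{P/2}$ by conditioning on this history. We obtain
$$1=E\prod_j(2-\nu_j)^{-1/2}\exp\Big(\frac{m_j^2}{4-2\nu_j}\Big)\ge e^{-X/2}\,E\,e^{\|\mathbf m\|_2^2/4}.$$
For any $q\ge2$, Markov's inequality gives
$$\|\mathbf m\|_2^2\le2X+4q\quad\text{with probability at least }1-e^{-q}. \tag{16}$$

Fix a history satisfying (16), and suppose that
$$q\theta^2(3X+4q)\le1/2. \tag{17}$$
The label $y_t$ is independent of the history. Given both, the phases of round $t$ are independent. Their laws are $\mathcal N(0,1)$ if $y_t=+1$, and $\mathcal N(\mu_j,1+\omega_j)$ if $y_t=-1$, where $\mu_j=-\theta m_j$ and $\omega_j=\theta^2\nu_j$. Let $\Gamma_j$ be the likelihood ratio of the second law to the first. By (17), $q\omega_j\le1/2$, and a Gaussian integral gives
$$\ln E_+\Gamma_j^q=\frac{q(q-1)\mu_j^2}{2(1-(q-1)\omega_j)}-\frac{q-1}2\ln(1+\omega_j)-\frac12\ln\big(1-(q-1)\omega_j\big)\le q^2(\mu_j^2+\omega_j^2).$$

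The likelihood ratio of the learner's observations is $\Gamma=\prod_{j\in S_t}\Gamma_j$. Under $E_+$, the product of the factors $\Gamma_j^q/E_+\Gamma_j^q$ over successive requests is a martingale of mean one. There are at most $\min\{P,Q\}$ requests, so
$$\sum_{j\in S_t}(\mu_j^2+\omega_j^2)\le\theta^2(\|\mathbf m\|_2^2+X)\le\theta^2(3X+4q).$$
Optional stopping and (17) give $E_+\Gamma^q\le e^{q/2}$. For this history,
$$E_-\pi_t-3E_+\pi_t\le E_+(\Gamma-3)_+\le3^{1-q}E_+\Gamma^q\le3e^{-q/2}.$$
Including the histories excluded in (16), we get $G_t\le4e^{-q/2}$.

Finally, take $\theta=\min\{1/B,\theta_0\}$ with either
$$q=100\ln Q,\quad\theta_0=10^{-3}(Q\ln Q)^{-1/4},\qquad\text{or}\qquad q=100\ln P,\quad\theta_0=10^{-3}(P\ln P)^{-1/2}.$$
In both cases $3q\theta^2X\le10^{-3}$ and $4q^2\theta^2\le0.05$, so (17) holds. Also $4e^{-q/2}\le\theta_0/24\le B\theta/24$, so (15) holds. The two choices give the second and third terms. ∎

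Taking $P=N$ shows that every method with a fixed set of $N\ge2$ random features has worst-case hinge regret $\Omega(T/\sqrt{N\ln N})$. The improvement in Table 1 therefore cannot come from a sharper analysis of FFTRL or FOGD. The first two terms determine the minimax rate.

**Corollary 2.** *Let $B\ge4$, $T\ge2$ and $1\le N\le T$, and put*
$$\mathcal R=\min\{T,\ B^2T/N+BT^{3/4}N^{-1/4}\}.$$
*Consider the learners of Sect. 3.1 with at most $NT$ frequencies and at most $NT$ evaluations in total. Their minimax expected hinge regret, in the worst case over dimensions, kernels and fixed sequences, lies between $c\mathcal R/\ln T$ and $C\mathcal R$.*

*Proof.* The lower bound is Theorem 2 with $P=Q=NT$.

For the upper bound, predicting 0 has regret at most $T$, which suffices if $N<4$ or $\mathcal R=T$. Otherwise apply Corollary 1 with $\lfloor N/4\rfloor$ in place of $N$, and integrate its tail bound. A round uses at most $D\le\sqrt{NT}$ evaluations, and at most $N/2$ in conditional expectation. By Chebyshev's inequality for martingales, the total exceeds $NT$ with probability at most $2D/(NT)$. If the budget runs out, stop evaluating and predict 0. This adds at most $2\sqrt{T/N}$ to the expected regret. ∎

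Our last result shows that the exponent $1/2$ in Theorem 1(c) cannot be increased. Some restriction on the loss is thus necessary in part (b).

**Proposition 1.** *There is a fixed convex 2-Lipschitz loss with the following property. For $B\ge2$, the Gaussian kernel and all sufficiently large $n$, every $(P,N,Q)$-learner satisfies*
$$E\,\mathrm{Reg}_T\ge\frac{cT}{\sqrt{N\ln P}\,\ln^2(4N\ln P)}$$
*on some fixed sequence.*

*Proof.* Let
$$\phi(r)=\tfrac12\sum_{j\ge1}j^{-2}|r-2^{-j}|,\qquad l(r,y)=\phi(r)-yr.$$
Let $\chi_j\in(-1,1)$ be the midpoint of $\partial\phi(2^{-j})$. If $Ey=\chi_j$, the expected loss is minimized at $2^{-j}$. At $r$ it exceeds the minimum by at least $|r-2^{-j}|/(2j^2)$.

The comparator $k(\mathbf v,\cdot)-k(-\mathbf v,\cdot)$ has norm at most 2. By (12), its value at $\mathbf x_t$ tends to $F(\theta_t)$, where $F(\theta)=(2/e)e^{-\theta^2/2}\sinh\theta$. We have $F(1)>1/2$ and $F(\theta)\ge\theta/3$ on $[0,1]$. So there is $\vartheta_j\in(0,1]$ with $F(\vartheta_j)=2^{-j}$ and $\vartheta_j\le3\cdot2^{-j}$.

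Let $i$ be the least integer with $4^i\ge126N\ln P$. In each round choose $j_t$ uniformly from $\{i,i+1\}$, set $\theta_t=\vartheta_{j_t}$, and draw $y_t$ with mean $\chi_{j_t}$. The comparator attains the minimal conditional loss in the limit, so the expected regret is at least
$$\frac1{2(i+1)^2}\sum_tE\min\{1,\ |r_t-2^{-j_t}|\}-o(1).$$
The summands are bounded, so we may compute them in model (13). There (14) bounds the average of $\mathrm{KL}_t$ by $1/2$. By Pinsker's and Jensen's inequalities, the total variation distances $\mathrm{TV}_t$ between the two conditional laws have average at most $1/2$.

The two targets are $2^{-i-1}$ apart. By the triangle inequality, the $t$th summand is at least $2^{-i-2}(1-\mathrm{TV}_t)$. The expected regret is therefore at least $T2^{-i-4}/(i+1)^2-o(1)$, and some fixed sequence attains this average. ∎

## 4 Conclusion

For the hinge loss, SFFTRL replaces the $T/\sqrt N$ term of the FFTRL bound by $T/N+T^{3/4}N^{-1/4}$ at the same order of expected running time. Its guarantee uses the kernel norm of the comparator, and needs no bound on the data and no assumption on the iterates. The rate is minimax optimal in $B$, $T$ and $N$, up to one logarithmic factor, for one-pass learners using random Fourier features.

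The method has costs. Its predictions are randomized, it takes $B$ and $T$ as inputs, and it stores about $\sqrt{NT}$ frequencies. Its budget holds on average over rounds, and we have not tested it experimentally. We leave open the remaining logarithmic gap, and lower bounds for learners that revisit old inputs or choose their own frequencies.
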